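# The Broyden-like method almost always recovers the Jacobian determinant

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrices $B_k$ of the Broyden-like method need not converge to the Jacobian $F'(\bar u)$ at the root. We ask which properties of the Jacobian they recover nonetheless. Throughout, $F'$ satisfies a Hölder condition with exponent $\alpha$ at $\bar u$, and we consider runs with $\sum_k\|u^k-\bar u\|^\alpha<\infty$, for instance r-linearly convergent ones. First, we prove that the polynomials $t\mapsto\det((1-t)F'(\bar u)+tB_k)$ converge along every such run, in any dimension and at regular as well as singular roots. If the limit has degree $m\ge1$, then the iterates are tangent to an affine subspace of codimension $m$. Second, for real-analytic $F$, a fixed root and prescribed update parameters, the limit is the constant $\det F'(\bar u)$ unless the initial pair $(u^0,B_0)$ lies in a null set. Outside this set $\det B_k\to\det F'(\bar u)$, and at a regular root all eigenvalues of $F'(\bar u)^{-1}B_k$ tend to one. The same holds within the class of exactly initialized data for mixed linear–nonlinear systems. Third, the only continuous functions of an invertible Jacobian that are recovered in this sense on all systems, the mixed ones included, are the functions of the determinant. No linear independence of the steps is assumed.

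**Keywords** Broyden-like method · Broyden's method · Broyden-like matrices · Jacobian determinant · matrix pencils

**Mathematics Subject Classification** 65H10 · 90C53 · 15A22

## 1 Introduction

This work concerns the information about the Jacobian that is contained in the Broyden-like matrices when they do not converge to it.

Let $F:\mathbb R^n\to\mathbb R^n$ have the root $\bar u$. We study the following iteration, which for $(\sigma_k)\equiv1$ is Broyden's method [1].

> **Algorithm BL: Broyden-like method**
>
> **Input:** $(u^0,B_0)\in\mathbb R^n\times\mathbb R^{n\times n}$ and $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]\subset(0,2)$
>
> For $k=0,1,2,\dots$
> 1. Stop if $F(u^k)=0$.
> 2. Set $s^k:=-B_k^{-1}F(u^k)$ and $u^{k+1}:=u^k+s^k$.
> 3. Set $B_{k+1}:=B_k+\sigma_kF(u^{k+1})(s^k)^T/\|s^k\|^2$.

Our starting point is a result of Mannel [11] on systems with a single nonlinear equation. If $B_0$ carries the correct coefficients of the $n-1$ linear equations and the iterates converge, then $(B_k)$ converges, but usually not to $F'(\bar u)$. Inspecting his formula for the limit, one sees that it arises from $F'(\bar u)$ by adding a combination of the linear rows to the nonlinear row. Thus the limit has the right determinant. Is this peculiar to a single nonlinear equation, or does

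$$\det B_k\to\det F'(\bar u)\tag{1}$$

hold in general? The question matters because the determinant decides whether a root is regular, and its sign is what continuation methods monitor to detect bifurcations.

The answer has three parts. In the first part we consider all runs whose errors are summable in the sense of Definition 1. We show in Theorem 2 that

$$p_k(t):=\det\big((1-t)F'(\bar u)+tB_k\big)$$

always converges to a polynomial $p$. If $p$ has degree $m\ge1$, then the iterates are tangent to an affine subspace of codimension $m$. Hence (1) can fail only if an approximate form of the subspace property of [11] is present. For regular affine systems Theorem 3 gives $p$ explicitly.

In the second part we show that failure is exceptional. For a fixed root, prescribed $(\sigma_k)$ and a class of mappings that contains all real-analytic ones, the pairs $(u^0,B_0)$ that lead to a nonconstant $p$ form a null set, cf. Theorem 4. They need not be close to $(\bar u,F'(\bar u))$, and $F'(\bar u)$ may be singular. For all other runs with summable errors we obtain (1), or equivalently

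$$\det F'(\bar u)=\det B_0\,\prod_{k=0}^\infty\Big(1+\sigma_k\frac{(s^k)^Ts^{k+1}}{\|s^k\|^2}\Big)^{-1}.\tag{2}$$

The theorem also holds relative to the exactly initialized data of a mixed system.

In the third part we show that these results are sharp. At regular roots, no continuous function other than a function of the determinant is recovered on all systems covered by Theorem 4, cf. Theorem 5. Examples show that the null set cannot be omitted, that $B_0$ cannot be tied to $F'(u^0)$, and that a continuum of roots cannot be treated at once. We make no claim about the convergence of $(B_k)$ itself.

As far as we know, (1) has been available for nonlinear $F$ only as a by-product of convergence of the matrices, in three situations:

- The steps are uniformly linearly independent, in $\mathbb R^n$ [14, Theorem 5.7], [10] or in the subspace of a mixed system [11, Theorem 5]. In the experiments of [12] uniform linear independence consistently fails.
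- There is a single nonlinear equation and $B_0$ is initialized exactly [11, Corollary 2].
- Broyden's method is suitably started near a simple singular root. Then $\lim_kB_k$ exists and is singular [13].

The greedy and random variants in [17] approximate the whole Jacobian, but they use derivative information. For affine $F$ and $(\sigma_k)\equiv1$, the accumulation of zero eigenvalues in the error matrix is implicit in the termination proofs of Gay [6] and O'Leary [15], and we claim no novelty for that case. A survey of Broyden updating is [7].

Section 2 contains preparations. Section 3 treats arbitrary runs and section 4 treats almost all runs. Section 5 presents examples and section 6 summarizes.

**Notation** We write $[n]:=\{1,\dots,n\}$. The Euclidean and the spectral norm are denoted by $\|\cdot\|$, as is a fixed norm on the polynomials of degree at most $n$. The $j$-th row of a matrix $B$ is $B^j$. Transposition of complex vectors does not include conjugation. Null sets refer to Lebesgue measure. The constant $C$ may change from line to line but never depends on $k$. We set

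$$A:=F'(\bar u),\quad e^k:=u^k-\bar u,\quad E_k:=B_k-A,\quad \hat s^k:=\frac{s^k}{\|s^k\|},\quad p_E(t):=\det(A+tE),$$

so that $p_k=p_{E_k}$, $p_k(0)=\det A$ and $p_k(1)=\det B_k$.

## 2 Preliminaries

### 2.1 Admissible runs

**Assumption 1** The mapping $F:\mathbb R^n\to\mathbb R^n$ satisfies $F(\bar u)=0$ and is differentiable in a ball $\mathbb B$ around $\bar u$. There are $L\ge0$ and $\alpha\in(0,1]$ with $\|F'(u)-A\|\le L\|u-\bar u\|^\alpha$ for all $u\in\mathbb B$.

**Definition 1** A *run* is a finite or infinite sequence $(u^k,B_k)$ generated by Algorithm BL in which every $B_k$ is invertible. It is *admissible* if it is infinite and $\sum_k\|e^k\|^\alpha<\infty$.

Admissibility is the usual hypothesis for superlinear convergence, and it holds locally at regular roots. We quote the following result from [11, Theorem 1]; see also [2, 14].

**Theorem 1** *Let Assumption 1 hold with $A$ invertible. Then every $(u^0,B_0)$ sufficiently close to $(\bar u,A)$ generates a run that terminates at $\bar u$ or is admissible.*

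We abbreviate

$$r^k:=F(u^{k+1})-F(u^k)-As^k,\qquad \varepsilon_k:=L\max\{\|e^k\|,\|e^{k+1}\|\}^\alpha,\qquad \beta_k:=\frac{\|F(u^{k+1})\|}{\|s^k\|}.$$

Then $\|E_{k+1}-E_k\|=\sigma_k\beta_k$. Along an admissible run $(\varepsilon_k)$ is summable, and for large $k$ we have

$$F(u^{k+1})=r^k-E_ks^k,\qquad \|r^k\|\le\varepsilon_k\|s^k\|.\tag{3}$$

The next lemma is classical, cf. [2, 14] for 1) and [8, Chapter 7] for the factorization behind 2). We include the proof because $A$ may be singular.

**Lemma 1** *Let Assumption 1 hold and consider an admissible run.*

1) *The sequence $(E_k)$ is bounded, $E_k\hat s^k\to0$ and $\beta_k\to0$.*
2) *For all $k$ we have $\det B_k=\big(1+\sigma_k(s^k)^Ts^{k+1}/\|s^k\|^2\big)\det B_{k+1}$.*

*Proof* **Proof of 1):** We have

$$E_{k+1}=E_k\big(I-\sigma_k\hat s^k(\hat s^k)^T\big)+\sigma_k\frac{r^k(\hat s^k)^T}{\|s^k\|}.$$

The first term has squared Frobenius norm $\|E_k\|_F^2-\sigma_k(2-\sigma_k)\|E_k\hat s^k\|^2$. The second has norm at most $2\varepsilon_k$ for large $k$. Hence $(E_k)$ is bounded and

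$$\sigma_k(2-\sigma_k)\|E_k\hat s^k\|^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+C\varepsilon_k.$$

Summation gives $E_k\hat s^k\to0$, and (3) gives $\beta_k\to0$.

**Proof of 2):** Inserting $F(u^{k+1})=-B_{k+1}s^{k+1}$ into the update yields $B_k=B_{k+1}(I+\sigma_ks^{k+1}(s^k)^T/\|s^k\|^2)$. ∎

### 2.2 Mixed systems

**Assumption 2** There is $J\subset[n]$ with $d:=n-|J|\ge1$ such that $F_j(u)=a_j^T(u-\bar u)$ for $j\in J$, with linearly independent vectors $a_j$.

The *exactly initialized data* form the affine space

$$\mathcal X:=\{(u^0,B_0):B_0^j=a_j^T\text{ for all }j\in J\},$$

which we equip with its own Lebesgue measure. The choice $J=\emptyset$ is always allowed and gives $\mathcal X=\mathbb R^n\times\mathbb R^{n\times n}$.

Let the columns of $S\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal S:=\{a_j:j\in J\}^\perp$, with $S=I$ if $J=\emptyset$. Let $\tilde F$ and $\tilde B$ arise from $F$ and $B$ by deleting the rows with index in $J$, and put

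$$G:\mathbb R^d\to\mathbb R^d,\qquad G(w):=\tilde F(\bar u+Sw).$$

Up to a translation of $w$ and the ordering of the equations, the following is contained in [11, Lemma 4, Theorem 3 and Corollary 2].

**Lemma 2** *Let Assumptions 1 and 2 hold and consider a run that starts in $\mathcal X$.*

1) *For $k\ge1$ we have $B_k^j=a_j^T$ for $j\in J$ and $u^k=\bar u+Sw^k$ with $w^k\in\mathbb R^d$. With $C_k:=\tilde B_kS$, the sequence $(w^k,C_k)_{k\ge1}$ is a run for $G$ with parameters $(\sigma_k)_{k\ge1}$.*
2) *If $d=1$ and the run is infinite with $u^k\to\bar u$, then $B_k\to A+E_1(I-SS^T)$.*

Complete $S$ to an orthogonal matrix. Multiplying $B$ by this matrix and reordering rows produces a block triangular matrix whenever $B^j=a_j^T$ for $j\in J$. Hence there is $\gamma\neq0$ with $\det B=\gamma\det(\tilde BS)$ for all such $B$. In particular,

$$p_k(t)=\gamma\det\big(G'(0)+t(C_k-G'(0))\big)\qquad\text{for }k\ge1.\tag{4}$$

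### 2.3 A factorization of $p_E$

If $p_E$ is close to a polynomial of degree $m$, then $m$ of its roots stay bounded and the others are near infinity. We split off the factor that belongs to the bounded roots and identify perturbations of $E$ that leave it unchanged.

**Lemma 3** *Let $p^*\not\equiv0$ be a real polynomial of degree $m\le n$, and let $t_0\in\mathbb R$ satisfy $p^*(t_0)\ne0$. For sufficiently small $\eta>0$, the matrix $R(E):=A+t_0E$ is invertible on $\mathcal U:=\{E:\|p_E-p^*\|<2\eta\}$. Moreover, there are orthogonal projectors $\Pi(E)$ of rank $m$ and polynomials $f_E,g_E$, all smooth in $E\in\mathcal U$, such that with $Z:=\Pi R^{-1}$ and $T:=ZE$ the following statements hold:*

1) *$T=\Pi T\Pi$, the matrix $T+I-\Pi$ is invertible, and $ZA=\Pi-t_0T$.*
2) *$p_E=f_Eg_E$, where $g_E(0)=1$ and $f_E(t)=c_E\det(I+(t-t_0)T)$ with $c_E\ne0$. If $p_E=p^*$, then $f_E=p^*$.*
3) *Let $\Phi(E):=(\Pi(E),Z(E),T(E),f_E)$. If $E,E+D\in\mathcal U$ and $Z(E)D=0$, then $\Phi(E+D)=\Phi(E)$.*

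*Proof* For small $\eta$ we have $\det R=p_E(t_0)\ne0$. Put $M:=R^{-1}E$. Then

$$p_E(t)=\det R\,\det(I+(t-t_0)M),\qquad \det(zI-M)=\frac{z^np_E(t_0-1/z)}{p_E(t_0)}.$$

The monic polynomial $z^np^*(t_0-1/z)/p^*(t_0)$ has exactly $m$ nonzero roots. Choose $\rho>0$ smaller than their moduli and such that $\rho|t_0|<1$. For small $\eta$, every $M$ has $m$ eigenvalues in $|z|>\rho$ and $n-m$ eigenvalues in $|z|<\rho$.

Let $\mathcal V\subset\mathbb R^n$ be the invariant subspace of the latter eigenvalues, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. The space $\mathcal V$ is the range of the Riesz projector for the circle $|z|=\rho$, so $\Pi$ is smooth in $E$.

**Proof of 1):** Since $M\mathcal V\subset\mathcal V$, we have $T=\Pi M=\Pi M\Pi$. The eigenvalues of $T$ on $\mathcal V^\perp$ are those of $M$ in $|z|>\rho$, so $T+I-\Pi$ is invertible. Finally, $ZA=Z(R-t_0E)=\Pi-t_0T$.

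**Proof of 2):** With $N:=M(I-\Pi)$ we define

$$g_E(t):=\frac{\det(I+(t-t_0)N)}{\det(I-t_0N)},\qquad c_E:=\det R\,\det(I-t_0N)=\det(A+t_0E\Pi).$$

The denominator is nonzero because $\rho|t_0|<1$. The block triangular form of $M$ gives $p_E=f_Eg_E$. As $f_E$ has degree $m$, the equality $p_E=p^*$ forces $g_E\equiv1$.

**Proof of 3):** Quantities without argument refer to $E$. From $ZD=0$ we obtain $ZR(E+D)=\Pi$. Hence $\Pi R(E+D)^{-1}=Z$ and $\Pi M(E+D)=Z(E+D)=T$. Thus $\mathcal V$ is invariant under $M(E+D)$, and the compression of $M(E+D)$ to $\mathcal V^\perp$ accounts for all $m$ eigenvalues in $|z|>\rho$. It follows that $\mathcal V(E+D)=\mathcal V$, so $\Pi$, $Z$ and $T$ are unchanged.

The invertible matrix $Q:=A+t_0E\Pi$ satisfies $ZQ=\Pi$ by 1). Therefore

$$c_{E+D}=\det(Q+t_0D\Pi)=\det Q\,\det(I+t_0\Pi Q^{-1}D)=\det Q\,\det(I+t_0ZD)=c_E.\qquad∎$$

## 3 Behavior of the Broyden-like matrices along arbitrary admissible runs

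### 3.1 The general result

By Lemma 3, only the part $Z(E_k)(E_{k+1}-E_k)$ of an update can change the factor $f_{E_k}$. The key observation is that this part is controlled by the corresponding part of the *next* update. This replaces the summability of the updates, which we do not assume.

**Lemma 4** *Let Assumption 1 hold and consider an admissible run. Let $p^*,t_0,\eta$ be as in Lemma 3 and define the compact set*

$$\mathcal K:=\{E:\|E\|\le\sup\nolimits_k\|E_k\|,\ \|p_E-p^*\|\le\eta\}\subset\mathcal U.$$

*If $E_k\in\mathcal K$, write $R_k,\Pi_k,Z_k,T_k,\Phi_k$ for the values at $E_k$ and set $\tau_k:=\|Z_kF(u^{k+1})\|/\|s^k\|$. There are $C$ and $k_0$ such that for $k\ge k_0$ the following statements hold:*

1) *If $E_k\in\mathcal K$, then*
$$\tau_k\le C\beta_k,\qquad \|s^k\|\le C\beta_{k-1}\|s^{k-1}\|,\qquad \|\Pi_ks^k\|\le C(\tau_k+\varepsilon_k)\|s^k\|.$$
2) *If $E_k,E_{k+1}\in\mathcal K$, then*
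$$\|\Phi_{k+1}-\Phi_k\|\le C\tau_k\qquad\text{and}\qquad \tau_k\le\tfrac12(\tau_{k+1}+\varepsilon_{k+1}).$$

*Proof* The matrices $R$, $R^{-1}$, $Z$, $T$ and $(T+I-\Pi)^{-1}$ are bounded on $\mathcal K$.

**Proof of 1):** The first estimate is clear. Next,

$$R_ks^k=-F(u^k)+(t_0-1)E_ks^k.$$

The last term is $o(\|s^k\|)$ by Lemma 1. Hence $\|s^k\|\le C\|F(u^k)\|=C\beta_{k-1}\|s^{k-1}\|$ for large $k$. The third estimate follows from (3) and

$$(T_k+I-\Pi_k)\Pi_ks^k=T_ks^k=Z_k\big(r^k-F(u^{k+1})\big).$$

**Proof of 2):** Let $\Delta:=E_{k+1}-E_k$ and $D:=\Delta-R_kZ_k\Delta$. Since $Z_kR_kZ_k=Z_k$, we have $Z_kD=0$. Both $\Delta$ and $D$ are $O(\beta_k)$. For large $k$, the segment from $E_k+D$ to $E_{k+1}$ therefore lies in a fixed compact neighborhood of $\mathcal K$ inside $\mathcal U$. On this neighborhood $\Phi'$ is bounded, so Lemma 3 3) gives

$$\|\Phi_{k+1}-\Phi_k\|=\|\Phi(E_k+\Delta)-\Phi(E_k+D)\|\le C\|Z_k\Delta\|\le C\tau_k.$$

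Moreover, by Lemma 3 1),

$$Z_{k+1}F(u^{k+1})=-Z_{k+1}B_{k+1}s^{k+1}=-\big(I+(1-t_0)T_{k+1}\big)\Pi_{k+1}s^{k+1}.$$

By part 1) this vector has norm at most $C(\tau_{k+1}+\varepsilon_{k+1})\beta_k\|s^k\|$. Consequently,

$$\tau_k\le\frac{\|Z_{k+1}F(u^{k+1})\|}{\|s^k\|}+\|Z_{k+1}-Z_k\|\beta_k\le C\beta_k(\tau_{k+1}+\varepsilon_{k+1}+\tau_k).$$

The claim follows once $C\beta_k\le\frac13$. ∎

**Theorem 2** *Let Assumption 1 hold and consider an admissible run.*

1) *The polynomials $p_k$ converge to a polynomial $p$ with $p(0)=\det A$. In particular, $(\det B_k)$ converges.*
2) *Suppose that $p\not\equiv0$, which is the case if $A$ is invertible. Then $(u^k)$ converges q-superlinearly, $p(1)\ne0$, the sequence $(B_k^{-1})$ is bounded, and $m:=\deg p\le n-1$.*
3) *Suppose that $p(t_0)\ne0$ for some $t_0\in\mathbb R$. Then there are an orthogonal projector $\Pi$ of rank $m$ and matrices $Z$ and $T=\Pi T\Pi$ such that*
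$$p(t)=p(t_0)\det(I+(t-t_0)T),\qquad ZA=\Pi-t_0T,\tag{5}$$
*and for all large $k$*
$$\|ZE_k-T\|\le CL\|e^k\|^\alpha,\qquad \|\Pi e^k\|\le CL\|e^k\|^{1+\alpha}.\tag{6}$$

*Proof* **Proof of 1):** By Lemma 1, $(p_k)$ is bounded and $p_{k+1}-p_k\to0$. If $0$ is its only cluster point, we are done. Otherwise let $p^*$ be a nonzero cluster point of *maximal degree*, and fix $t_0$ with $p^*(t_0)\neq0$.

Suppose that $p_k\not\to p^*$. Choose $\eta$ in Lemma 3 so small that $\|p_k-p^*\|>\eta$ infinitely often. Take indices $a_i\to\infty$ with $p_{a_i}\to p^*$ and $E_{a_i}\in\mathcal K$. Let $b_i\ge a_i$ be maximal with $E_k\in\mathcal K$ for all $a_i\le k\le b_i$. Then $\|p_{b_i}-p^*\|\to\eta$.

Summing the last inequality of Lemma 4 gives

$$\sum_{k=a_i}^{b_i-1}\tau_k\le\tau_{b_i}+\sum_{k>a_i}\varepsilon_k\le C\beta_{b_i}+\sum_{k>a_i}\varepsilon_k\longrightarrow0.$$

Hence $\Phi_{b_i}-\Phi_{a_i}\to0$. Along a subsequence, $E_{a_i}\to E$ and $E_{b_i}\to E'$ with $E,E'\in\mathcal K$. Since $p_E=p^*$, we find $f_{E'}=f_E=p^*$. Thus $p_{E'}=p^*g_{E'}$ is a nonzero cluster point of $(p_k)$. By maximality of the degree $g_{E'}$ is constant, and so $g_{E'}\equiv1$. This contradicts $\|p_{E'}-p^*\|=\eta$.

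**Proof of 2) and 3):** We apply Lemmas 3 and 4 with $p^*=p$. Now $E_k\in\mathcal K$ for all large $k$, and we consider only such $k$.

Lemma 4 1) gives $\|s^{k+1}\|/\|s^k\|\to0$. Since $e^k=-\sum_{j\ge k}s^j$, it follows that $\|e^k\|/\|s^k\|\to1$, so the convergence is q-superlinear. In particular, $\varepsilon_k=L\|e^k\|^\alpha$ and $\varepsilon_{k+1}\le\varepsilon_k/2$ for large $k$. As $(\tau_k)$ is bounded, iterating Lemma 4 2) yields

$$\tau_k\le\sum_{j\ge1}2^{-j}\varepsilon_{k+j}\le\varepsilon_k.$$

Therefore $(\Phi_k)$ converges. Its limit equals $\Phi(E)$ for any cluster point $E$ of $(E_k)$. Because $p_E=p$, the limit has the form $(\Pi,Z,T,p)$ and satisfies (5). Moreover,

$$\|\Phi_k-(\Pi,Z,T,p)\|\le C\varepsilon_k.\tag{7}$$

The first estimate in (6) follows from $ZE_k-T=(Z-Z_k)E_k+T_k-T$. From (7) and Lemma 4 1) we get $\|\Pi s^j\|\le C\varepsilon_j\|s^j\|$, and summation over $j\ge k$ gives the second estimate. That estimate excludes $\Pi=I$, so $m\le n-1$.

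If $p(1)=0$, then (7) implies

$$|\det B_k|=|f_{E_k}(1)g_{E_k}(1)|\le C\varepsilon_k\le C2^{-k}.$$

This is impossible, since $\det B_k\neq0$ and $\det B_{k+1}/\det B_k\to1$ by Lemma 1 2). Hence $\det B_k\to p(1)\ne0$. As $(B_k)$ is bounded, so is $(B_k^{-1})$. ∎

**Corollary 1** *Let Assumption 1 hold and consider an admissible run.*

1) *If $A$ is invertible, then the eigenvalues of $A^{-1}B_k$ converge as an unordered $n$-tuple. No limit is $0$, and exactly $\deg p$ limits differ from $1$.*
2) *If no $v\in\mathbb R^n\setminus\{0\}$ satisfies $v^Te^k=O(\|e^k\|^{1+\alpha})$, then $p\equiv\det A$.*
3) *If Assumption 2 holds and the run starts in $\mathcal X$, then $p\equiv0$ or $\deg p\le d-1$.*

*Proof* Part 1) follows from $p_k(t)=\det A\,\det(I+t(A^{-1}B_k-I))$ and $p(1)\neq0$. Part 2) follows from (6). For 3), apply Theorem 2 to $G$ and use (4). ∎

**Remark 1**

1) The condition in Corollary 1 2) allows the directions of the errors to converge to a single line. It only forbids them to approach a hyperplane at the speed $\|e^k\|^\alpha$.
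2) For $d=1$, Corollary 1 3) is the observation from the introduction.
3) This section concerns individual runs, so $\sigma_k$ may be chosen adaptively.

### 3.2 The affine case

For affine $F$ the limit can be read off from the initial data. The proof uses nested subspaces, as does [15]. It also uses the fact from control theory that feedback does not move unreachable eigenvalues, cf. [16].

**Theorem 3** *Let $F(u)=A(u-\bar u)$ with $A$ invertible, and put $M_0:=A^{-1}B_0-I$. Let $\mathcal W_0$ be the span of $\{M_0^je^0:j\ge0\}$, where $M_0^j$ is the $j$-th power, and let $\overline M_0$ be the map induced by $M_0$ on $\mathbb R^n/\mathcal W_0$. Define*

$$\chi(t):=\det A\,\det(I+t\overline M_0).$$

*Then a run either terminates at an index $k$ with $p_k=\chi$, or it is admissible with $p=\chi$. In particular, $\chi\equiv\det A$ if $\mathcal W_0=\mathbb R^n$.*

*Proof* Let $M_k:=A^{-1}E_k$, and let $\mathcal W_k$ be the smallest $M_k$-invariant subspace that contains $e^k$. We have

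$$e^{k+1}=(I+M_k)^{-1}M_ke^k,\qquad M_{k+1}=M_k+\sigma_ke^{k+1}(s^k)^T/\|s^k\|^2.$$

By the first identity, the smallest $M_k$-invariant subspace containing $e^{k+1}$ is $M_k\mathcal W_k$. By the second, a subspace containing $e^{k+1}$ is $M_k$-invariant if and only if it is $M_{k+1}$-invariant. Hence $\mathcal W_{k+1}=M_k\mathcal W_k\subset\mathcal W_k$.

The matrices $M_k$ and $M_{k+1}$ induce the same map on $\mathbb R^n/\mathcal W_{k+1}$, and this map vanishes on $\mathcal W_k/\mathcal W_{k+1}$. By induction,

$$p_k(t)=\chi(t)\det(I+tM_k|_{\mathcal W_k}).\tag{8}$$

If the run terminates at $k$, then $\mathcal W_k=\{0\}$ and $p_k=\chi$.

Let the run be infinite. As $r^k=0$, the proof of Lemma 1 applies without admissibility and gives $\|Ae^{k+1}\|=o(\|e^{k+1}-e^k\|)$. Thus the run converges q-superlinearly and is admissible.

Theorem 2 3) with $L=0$ and $t_0=0$ yields $Z=\Pi A^{-1}$, and for large $k$ also $\Pi M_k=T=T\Pi$ and $\Pi e^k=0$. So $\ker\Pi$ is $M_k$-invariant and contains $\mathcal W_k$, and

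$$p_k(t)=p(t)\det(I+tM_k|_{\ker\Pi}).$$

Since $p_k\to p$, the eigenvalues of $M_k$ on $\ker\Pi$ tend to zero. The same is then true on $\mathcal W_k$, and (8) gives $p=\chi$. ∎

## 4 Convergence to the Jacobian determinant

### 4.1 Two lemmas on null sets

If $p$ is not constant, then the linearized error recursion has a mode with a nonzero multiplier $\lambda$. A superlinearly convergent run must avoid exciting this mode. The next lemma shows that few runs can do so. Its proof is a cone estimate of the kind used for stable manifolds. The iteration is singular at the root, and we compensate for this by weighting matrix differences with the step length.

**Lemma 5** *Let Assumption 1 hold and let $c\ge1$. There is $\theta=\theta(c)\in(0,\frac12]$ such that for every parameter sequence $(\sigma_k)$ the following set $\mathcal E$ is null. It consists of the pairs $(u^0,B_0)$ that generate an infinite run with these two properties:*

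a) *$\|e^0\|\le\theta$, and for all $k\geq0$ we have $\|e^{k+1}\|\le\theta\|e^k\|$, $\|B_k\|\le c$ and $\|B_k^{-1}\|\le c$.*

b) *There are $\ell,v\in\mathbb C^n$ and $\lambda\in\mathbb C$ with $\|v\|=1$, $\|\ell\|\le c$ and $1/c\le|\lambda|\le c$ such that for all $k\ge0$*
$$\ell^TA=(1-\lambda)v^T,\qquad \|\ell^TB_k-v^T\|\le c\|e^k\|^\alpha,\qquad |v^Te^k|\le c\|e^k\|^{1+\alpha}.$$

*Proof* In this proof, constants depend only on $c$, $\|A\|$ and $L$. Let $\theta\le\frac12$ be smaller than the radius of $\mathbb B$.

Consider two runs $(u^k,B_k)$ and $(\check u^k,\check B_k)$ that start in $\mathcal E$, and let $\ell,v,\lambda$ belong to the first. We write $\delta u^k:=\check u^k-u^k$ and $\delta F^k:=F(\check u^k)-F(u^k)$, and similarly $\delta s^k$ and $\delta B_k$. Both errors at index $k$ are at most $\rho_k:=\theta^{k+1}$. Hence

$$\|\delta F^k-A\,\delta u^k\|\le L\rho_k^\alpha\|\delta u^k\|.\tag{9}$$

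Also, $\frac12\|e^k\|\le\|s^k\|\le\frac32\|e^k\|$, and likewise for the second run, so $\|\check s^{k+1}\|\le3\theta\|\check s^k\|$. Subtracting the equations for the steps gives

$$B_k\,\delta s^k=-\delta B_k\,\check s^k-\delta F^k.\tag{10}$$

For vectors or scalars $y,\check y$ and nonzero $s,\check s\in\mathbb R^n$ we have

$$\|\check s\|\,\Big\|\frac{\check y\check s^T}{\|\check s\|^2}-\frac{ys^T}{\|s\|^2}\Big\|\le\|\check y-y\|+\frac{\|y\|}{\|s\|}\|\check s-s\|,\tag{11}$$

because $\check s/\|\check s\|^2-s/\|s\|^2$ has norm $\|\check s-s\|/(\|s\|\|\check s\|)$.

**Step 1: The runs separate at most geometrically.** Let

$$D_k:=\|\delta u^k\|+\|\check s^k\|\|\delta B_k\|.$$

By (9) and (10), the norms of $\delta s^k$, $\delta u^{k+1}$ and $\delta F^{k+1}$ are at most $CD_k$. Since $\|F(u^{k+1})\|\le C\|s^k\|$, estimate (11) gives $\|\check s^k\|\|\delta B_{k+1}\|\le CD_k$. Thus $D_{k+1}\le C_1D_k$ with a constant $C_1$, and

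$$\omega_k:=\rho_k^\alpha D_k\le\theta^\alpha(C_1\theta^\alpha)^kD_0.\tag{12}$$

**Step 2: The mode with multiplier $\lambda$.** Let $h_k:=v^T\delta u^k$ and $\xi_k:=\|\check s^k\|\|\ell^T\delta B_k\|$. From b) and (9) we obtain

$$|\ell^T\delta F^k-(1-\lambda)h_k|\le C\rho_k^\alpha\|\delta u^k\|,\qquad |\ell^TB_k\,\delta s^k-(h_{k+1}-h_k)|\le C\omega_k.$$

Multiplying (10) by $\ell^T$ therefore yields $|h_{k+1}-\lambda h_k|\le\xi_k+C\omega_k$, whence

$$|h_k|\le c|h_{k+1}|+c\,\xi_k+C\omega_k.\tag{13}$$

Next we apply (11) to $y=\ell^TF(u^{k+1})$ and $\check y=\ell^TF(\check u^{k+1})$. By b),

$$|y|\le C\|e^{k+1}\|^{1+\alpha}\le C\rho_k^\alpha\|s^k\|,$$

while $|\check y-y|\le C(|h_{k+1}|+\omega_k)$. Together with $\|\check s^{k+1}\|\le3\theta\|\check s^k\|$, the update formula gives

$$\xi_{k+1}\le C\theta\,(\xi_k+|h_{k+1}|+\omega_k).\tag{14}$$

**Step 3: Summation.** Let $H$, $X$ and $W$ be the sums over $k\ge0$ of $(2c)^k|h_k|$, $(2c)^k\xi_k$ and $(2c)^k\omega_k$. For small $\theta$ the first two are finite, since $|h_k|+\xi_k\le C\theta^{k+1}$, and (12) gives $W\le2\theta^\alpha D_0$. From (13) and (14),

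$$H\le\tfrac12H+cX+CW,\qquad X\le\xi_0+C\theta(X+H+W).$$

For small $\theta$ this implies $H\le C(\xi_0+W)$. As $\xi_0\le C\theta\|\delta B_0\|$, we can fix $\theta=\theta(c)$ such that

$$|v^T\delta u^0|\le H\le C\theta^\alpha\big(\|\delta u^0\|+\|\delta B_0\|\big)\le\tfrac12\big(\|\delta u^0\|+\|\delta B_0\|\big).\tag{15}$$

**Step 4: Conclusion.** The open cone

$$\{(x,Y)\in\mathbb R^n\times\mathbb R^{n\times n}:|v^Tx|>\tfrac12(\|x\|+\|Y\|)\}$$

is nonempty, because the real or the imaginary part of $v$ has norm at least $1/\sqrt2$. By (15), its translate with apex $(u^0,B_0)$ misses $\mathcal E$, and hence also the closure $\overline{\mathcal E}$. So no point of $\mathcal E$ is a density point of $\overline{\mathcal E}$. By Lebesgue's density theorem $\mathcal E$ is null. ∎

Lemma 5 applies to the tail of a run. To return to the initial data we pull null sets back along the iteration, as is done in proofs that descent methods avoid saddle points [9]. We call a continuous mapping *nowhere affine* if it does not coincide with an affine mapping on any set of positive measure. A real-analytic mapping on $\mathbb R^n$ is affine or nowhere affine. Single components of a nowhere affine mapping may be affine.

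**Lemma 6** *Let $F\in C^1(\mathbb R^n,\mathbb R^n)$ be nowhere affine and let $\sigma\in(0,2)$. Then the open set $\Omega:=\{(u,B):F(u)\ne0,\ \det B\ne0\}$ has a null complement. Preimages of null sets under the map $\Psi_\sigma:\Omega\ni(u,B)\mapsto(u_+,B_+)$, given by one iteration with parameter $\sigma$, are null.*

*Proof* The first claim holds because the zero set of $F$ is null. The map $\Psi_\sigma$ is $C^1$. By the inverse function theorem it suffices to show that its derivative is invertible almost everywhere.

With $s=-B^{-1}F(u)$ we have

$$B_+s=\sigma F(u_+)-F(u).\tag{16}$$

Let $(\dot u,\dot B)$ lie in the kernel of the derivative. Then $\dot u_+=0$, $\dot B_+=0$ and $\dot s=-\dot u$. Differentiating (16) gives $Y\dot u=0$, where $Y:=B_+-F'(u)$. If $Y$ is invertible, then $\dot u=\dot s=0$, and the update formula gives $\dot B=0$. It remains to show that $\det Y\ne0$ almost everywhere.

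Fix $u$ with $F(u)\ne0$. The first component $s_1$ of $s$ is nonzero for almost every $B$. On this set, $s$ and the last $n-1$ columns of $B$ are smooth coordinates, since $Bs=-F(u)$ determines the first column. By (16),

$$Ys=z(s):=\sigma F(u+s)-F(u)-F'(u)s.$$

As $F$ is nowhere affine, $z(s)\ne0$ for almost every $s$. Now $s_1\det Y$ is the determinant of the matrix formed by $z(s)$ and the last $n-1$ columns of $Y$. For fixed $s$ these columns are translates of the corresponding columns of $B$. If $z(s)\ne0$, the determinant is thus a nonzero polynomial in these columns. Fubini's theorem completes the proof. ∎

### 4.2 The general result

We recall that $J=\emptyset$ is allowed, in which case $G=F$ and $\mathcal X$ contains all initial data.

**Theorem 4** *Let Assumptions 1 and 2 hold. Let $G$ be continuously differentiable on $\mathbb R^d$ and either affine or nowhere affine, which is the case if $F$ is real-analytic. Let $(\sigma_k)$ be fixed. Then there is a null set $\mathcal N\subset\mathcal X$ such that every admissible run that starts in $\mathcal X\setminus\mathcal N$ satisfies*

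$$\lim_{k\to\infty}\det\big((1-t)F'(\bar u)+tB_k\big)=\det F'(\bar u)\qquad\text{for all }t\in\mathbb R.$$

*If $G$ is nowhere affine, then almost every element of $\mathcal X$ generates an infinite run.*

*Proof* Since $p(0)=\det A$, we have to show that the data of admissible runs with nonconstant $p$ form a null set.

**Case 1: $J=\emptyset$ and $F$ is nowhere affine.** By Lemma 6 and induction, preimages of null sets under $(u^0,B_0)\mapsto(u^j,B_j)$ are null for each $j$. Applied to the complement of $\Omega$, this shows that almost all data generate an infinite run.

Consider an admissible run with $\deg p\ge1$, and take $t_0,\Pi,Z,T$ from Theorem 2 3). By (5), $T$ has an eigenvalue $\nu\ne0$. Let $v\in\mathbb C^n$ be a unit vector with $v^TT=\nu v^T$. Then $v^T\Pi=v^T$. The number $\kappa:=1+(1-t_0)\nu$ is nonzero by (5), because $p(1)\ne0$. Put

$$\ell^T:=v^TZ/\kappa,\qquad \lambda:=\nu/\kappa\ne0.$$

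From (5) and (6) we obtain

$$\ell^TA=(1-\lambda)v^T,\qquad \ell^TB_k=v^T+O(\|e^k\|^\alpha),\qquad v^Te^k=O(\|e^k\|^{1+\alpha}).$$

Moreover, $(B_k)$ and $(B_k^{-1})$ are bounded and the convergence is q-superlinear. We can therefore choose first an integer $c$ and then an index $j$ such that $(u^j,B_j)$ lies in the null set $\mathcal E_{c,j}$ that Lemma 5 assigns to $c$ and $(\sigma_{j+k})_{k\ge0}$. The sets $\mathcal E_{c,j}$ do not depend on the run, and there are countably many of them. The union of their preimages is null.

**Case 2: $J=\emptyset$ and $F$ is affine.** Let $A$ be invertible. The determinant of the Krylov matrix $(e^0,M_0e^0,\dots,M_0^{n-1}e^0)$ is a nonzero polynomial in $(u^0,B_0)$. Hence $\mathcal W_0=\mathbb R^n$ almost everywhere, and Theorem 3 applies.

Let $Az=0$ with $z\ne0$. Shifting $u^0$ by a multiple of $z$ shifts all iterates by the same vector. The Borel set of data whose run is admissible for the given root $\bar u$ thus meets every line with direction $(z,0)$ at most once. So it is null.

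**Case 3: $J\ne\emptyset$.** Cases 1 and 2 apply to $G$ with parameters $(\sigma_k)_{k\ge1}$. By Lemma 2 1) and (4), it suffices to show that preimages of Borel null sets under $\mathcal X\ni(u^0,B_0)\mapsto(w^1,C_1)$ are null.

By Fubini's theorem we may fix $u^0\notin\bar u+\mathcal S$. Then the linear map

$$\tilde B_0\mapsto(C_0,z):=(\tilde B_0S,\tilde B_0e^0)$$

is surjective, and $B_0$ is invertible if and only if $C_0$ is. In that case

$$w^1=C_0^{-1}\big(z-\tilde F(u^0)\big),\qquad C_1=C_0+\sigma_0G(w^1)\frac{(s^0)^TS}{\|s^0\|^2},\qquad s^0=Sw^1-e^0\neq0.$$

The maps $(C_0,z)\mapsto(C_0,w^1)$ and $(C_0,w^1)\mapsto(C_1,w^1)$ are diffeomorphisms onto open sets. Preimages of null sets under each of these three maps are null, which proves the claim. ∎

**Corollary 2** *In the setting of Theorem 4, consider an admissible run that starts in $\mathcal X\setminus\mathcal N$.*

1) *The relations (1) and (2) hold, the product being the limit of its partial products. In particular, $F'(\bar u)$ is singular if and only if $\det B_k\to0$.*
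2) *If $F'(\bar u)$ is invertible, then the spectral radius of $I-B_k^{-1}F'(\bar u)$ tends to zero. Every cluster point of $(B_k)$ has the form $F'(\bar u)(I+N)$ with $N$ nilpotent.*

*Proof* For 1), take $t=1$ in Theorem 4 and use Lemma 1 2). Part 2) follows from Corollary 1 1). ∎

**Remark 2**

1) Let $F$ be real-analytic and not affine, and let $\bar u$ be a regular root. By Theorems 1 and 4, almost every pair near $(\bar u,F'(\bar u))$ generates an admissible run to which Corollary 2 applies. No hypothesis on the run remains in this case.
2) In the situation of Corollary 2 2), the quotient $\det F'(\bar u)/\det B_k$ is the tail of the product in (2). If $\|e^{k+1}\|=O(\|e^k\|^q)$ for some $q>1$, the relative error of $\det B_k$ is therefore $O(\|e^k\|^{q-1})$. We do not prove a rate without such a hypothesis.

### 4.3 Only the determinant is recovered on all systems

The formula of [11] for $d=1$ led us to the determinant. It also excludes every other candidate.

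**Theorem 5** *Let $(\sigma_k)$ be fixed, and let $\varphi$ be a continuous real function on the invertible $n\times n$ matrices. The following statements are equivalent:*

1) *$\varphi(B)$ depends only on $\det B$.*
2) *For every polynomial mapping $F$ with a regular root $\bar u$ and every $J$ as in Assumption 2, we have $\varphi(B_k)\to\varphi(F'(\bar u))$ along all admissible runs that start in $\mathcal X$ outside a null set.*

*Proof* If 1) holds, then $\varphi(B)=\varphi(\operatorname{diag}(\det B,1,\dots,1))$, and 2) follows from Theorem 4.

Let 2) hold. Fix an invertible $A$ and $i\in[n]$, and let $\mathbf 1_i$ be the $i$-th unit vector. Consider

$$F(u):=Au+\|u\|^2\mathbf 1_i,\qquad \bar u=0,\qquad J=[n]\setminus\{i\}.$$

Here $d=1$, the matrix $S$ is a unit vector, and $G(w)=aw+w^2$ with $a:=A^iS\ne0$. Let $b\perp S$ and $B^*:=A+\mathbf 1_ib^T$. For small $\tau\ne0$, the data $(\tau S,B^*)\in\mathcal X$ give $u^1=-\tau^2S/a$ and $B_1=B^*+O(\tau)$.

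By continuity, for every neighborhood of $(0,B^*)$ there is a nonempty open subset of $\mathcal X$ on which $(u^1,B_1)$ lies in that neighborhood. If the neighborhood is small, then $(w^1,C_1)$ is close to $(0,G'(0))$. By Theorem 1 for $G$ and by Theorem 4, almost all of these data generate admissible runs. By Lemma 2 2), their matrices converge to $A+(B_1-A)(I-SS^T)$. This limit is arbitrarily close to $B^*$ if the neighborhood is small enough. Hence 2) and the continuity of $\varphi$ yield $\varphi(B^*)=\varphi(A)$.

The vectors $b^T$ with $b\perp S$ are exactly the combinations of the rows $A^j$, $j\ne i$. So $\varphi$ is invariant under adding a multiple of one row to another. These operations generate the group of matrices with determinant one, which proves 1). ∎

## 5 Examples

### 5.1 Two examples from the literature

Both examples concern Broyden's method and are also discussed in [11, Section 4.3].

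Dennis and Schnabel [5, Example 8.1.3 and Lemma 8.2.7] take $F(u)=(u_1+u_2-3,\ u_1^2+u_2^2-9)^T$ with $u^0=(1,5)^T$ and $B_0=F'(u^0)$. They find

$$\lim_{k\to\infty}B_k=\begin{pmatrix}1&1\\1.5&7.5\end{pmatrix}\ne\begin{pmatrix}1&1\\0&6\end{pmatrix}=F'(\bar u).$$

Whereas $\det B_0=8$, both displayed matrices have determinant $6$, as Corollary 1 3) requires.

Dennis and Moré [4, Example 5.3] take $F(u)=(u_1,\ u_2+u_2^3)^T$ with $u^0=(0,\epsilon)^T$ and $B_0=\operatorname{diag}(1+\delta,1)$. For small nonzero $\epsilon$ and $\delta$ we have $B_k\to\operatorname{diag}(1+\delta,1)$, so $p(t)=1+\delta t$ and (1) fails. In agreement with (6), the iterates lie on the line $u_1=0$. Thus the null set in Theorem 4 cannot be omitted. On the other hand, for almost every $(u^0,B_0)$ near $(0,I)$ the same system gives $\det B_k\to1$ and $\operatorname{tr}B_k\to2$.

### 5.2 The choice $B_0=F'(u^0)$

Theorem 4 concerns almost every *pair* $(u^0,B_0)$. It does not extend to almost every $u^0$ with $B_0=F'(u^0)$. To see this, let $n\ge2$, $F(u)=(1+\|u\|^2)u$, $(\sigma_k)\equiv1$ and $u^0\ne0$.

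The iterates stay on the line spanned by $u^0$. There they perform one Newton step followed by secant steps for $x+x^3$. By strict convexity on $x>0$ they decrease to zero without terminating, and the run is admissible. On the orthogonal complement of the line, every $B_k$ acts as multiplication by $1+\|u^0\|^2$. Hence

$$p(t)=(1+t\|u^0\|^2)^{n-1}$$

for every $u^0\ne0$. This also shows that the bound $\deg p\le n-1$ is attained.

### 5.3 Singular roots

Theorem 4 places no condition on the rank of $F'(\bar u)$ or on the order of the singularity, in contrast to the analyses in [3, 13]. Unlike those works, it does not assert that admissible runs exist at a singular root. Its null set depends on the root, so countably many roots can be treated at once, but a continuum cannot.

Indeed, let $F(u)=(u_1+u_1^3,\ 0)^T$. The second row $(b_1,b_2)$ of $B_0$ is never updated, and all steps are orthogonal to it. For $b_2\neq0$, the first components of the iterates form a run for $x+x^3$ with slopes $\det B_k/b_2$. For almost all data near $(0,I)$, this scalar run is admissible and its slopes tend to $1$. The iterates then converge q-superlinearly to a root that depends on the data, and $\det B_k\to b_2\ne0$, although $\det F'\equiv0$.

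## 6 Summary

Under a Hölder condition on $F'$ at the root, the polynomials $\det((1-t)F'(\bar u)+tB_k)$ converge along every admissible run of the Broyden-like method. A nonconstant limit forces the iterates to be tangent to a proper affine subspace. For real-analytic systems, a fixed root and prescribed parameters, a nonconstant limit occurs only for a null set of initial data, also within the exactly initialized data of a mixed system. All other admissible runs recover the Jacobian determinant, and at a regular root the eigenvalues of $F'(\bar u)^{-1}B_k$ tend to one. Among continuous functions of an invertible Jacobian, only the functions of the determinant are recovered on all of these systems.
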